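\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}
\allowdisplaybreaks
\begin{document}

\title{On the Equilibrium Survival Rates\\of a Simple Discounted Duel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long the \emph{static duel} of Kehagias can last in equilibrium.
In every round each of two players may fire at the other, $P_n$ hits with
probability $p_n=1-q_n\in(0,1)$, and payoffs count the rounds survived,
discounted by $\gamma$. If $T$ is the round of the first death, a
\emph{survival rate} is a limit point of $\Pr(T>t)^{1/t}$. The rules allow every
rate in $[q_1q_2,1]$. We prove that all these rates occur in Nash equilibria if
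and only if $q_1q_2(1-\gamma q_1)(1-\gamma q_2)\geq p_1p_2$. Otherwise there is
a gap above $q_1q_2$, which we determine exactly. For fixed $p_1,p_2$ and
$\gamma$ close to one there is also a second gap: the rates of all Nash
equilibria, including mixed and history-dependent ones, are confined to the point
$q_1q_2$ and to two bands whose width is of order $1-\gamma$, one around
$\sqrt{q_1q_2}$ and one ending at $1$. Explicit subgame perfect equilibria fill
these bands up to an error $O((1-\gamma)^2)$. Thus, in the patient limit, only
three rates remain: those of mutual fire, alternating fire and peace.
\end{abstract}

\section{Introduction}\label{sec01}

This paper concerns the discounted \emph{static duel} introduced by Kehagias
\cite{Kehagias2024}. In each round, players $P_1$ and $P_2$ decide simultaneously
whether to fire. A shot by $P_n$ is fatal with probability $p_n\in(0,1)$ and
misses with probability $q_n=1-p_n$. A player is paid for the rounds he survives,
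with discount factor $\gamma\in(0,1)$, so his only motive for firing is to remove
a threat.

It is shown in \cite{Kehagias2024} that permanent fire and permanent peace are
Nash equilibria (NE). Between these extremes lie the \emph{periodic-shooting}
equilibria, in which the players exchange fire once in every $M+1$ rounds. For
each $M$ these are obtained in a small neighborhood of one parameter point, with
$\gamma=9/10$. Related work treats terminal payoffs
\cite{Kehagias2023,Mastrakoulis2024} and cooperation in three-player duels
\cite{Bossert2002,Kilgour1971,Knuth1973}. Firing orders have also been studied
when they are dictated by a fairness rule rather than by incentives
\cite{Cooper2013,Khovanova2026,Shallit2026}. As far as we know, none of this work
restricts the long-run intensity of fire in a general NE.

The analogy with the repeated Prisoner's Dilemma, drawn in \cite{Kehagias2024},
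suggests that the periodic equilibria are special cases of a much larger family,
and that sufficiently patient players can sustain any intensity of fire. We show
that the opposite is true.

We measure intensity by the \emph{survival rate}, that is, a limit point of
$\Pr(T>t)^{1/t}$, where $T$ is the round of the first death. Let $\Lambda$ be the
set of survival rates of all NE, and put
\[
\mu=\sqrt{q_1q_2},\qquad
\kappa=\sqrt{\frac{(1-\gamma q_1)(1-\gamma q_2)}{p_1p_2}}>1 .
\]
Permanent fire has rate $\mu^2$, alternating fire has rate $\mu$, and peace has
rate $1$. Our results are the following.

\begin{enumerate}
\item For all $p_1,p_2,\gamma\in(0,1)$, we have $\Lambda=[\mu^2,1]$ if and only
if $\mu\kappa\geq1$. If $\mu\kappa<1$, the smallest element of $\Lambda$ above
$\mu^2$ is exactly $\mu/\kappa$ (Theorem \ref{thm:all}).

\item For fixed $p_1,p_2$ and $\gamma\to1$, the set $\Lambda$ is within Hausdorff
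distance $O((1-\gamma)^2)$ of
\[
\{\mu^2\}\ \cup\ \bigl[\mu/\kappa,\ \mu+b(1-\gamma)\bigr]\ \cup\
\bigl[\kappa^{-2},\,1\bigr],\qquad
b=\frac{\mu^2}{2(1+\mu)}\Bigl(\frac1{p_1}+\frac1{p_2}\Bigr)
\]
(Theorem \ref{thm:patient}). Since $\kappa\to1$, it shrinks to
$\{\mu^2,\mu,1\}$.

\item For fixed $p_1,p_2$ and $\gamma$ close to one, every pure NE either
prescribes permanent fire, or ends in strict alternation, or has shots in a set
of rounds of upper density $O(1-\gamma)$ (Proposition \ref{prop:pure}).
\end{enumerate}

For example, when $p_1=p_2=p$ every rate is possible exactly when
$\gamma\leq1-p^2/(1-p)^2$. When $p=1/2$ and $r=1-\gamma$ is small, the possible
rates are, up to $O(r^2)$,
\[
\{\tfrac14\}\cup[\tfrac12-\tfrac r2,\ \tfrac12+\tfrac r3]\cup[1-2r,\ 1].
\]
No equilibrium of this patient duel, however it uses memory and private
randomization, can have a survival rate near $1/3$ or near $3/4$.

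Several of our tools are classical. We describe equilibria by continuation values
and sustain them by worst punishments, as in \cite{Abreu1988,APS1990}. Two of our
strategy families adapt generous tit-for-tat \cite{Molander1985} and the device
of keeping the opponent indifferent \cite{Boerlijst1997,Ely2002,Piccione2002}.
The rate bounds use test functions, in the manner of the Collatz--Wielandt bounds
for nonnegative matrices. The main work is to find test functions that apply to
every equilibrium and give the correct constants.

Section \ref{sec02} fixes the model and the notation. Section \ref{sec03} derives
a payoff equation and solves it for three families of strategies. Section
\ref{sec04} shows that these families give equilibria and proves the matching
bounds for arbitrary equilibria. Section \ref{sec05} returns to periodic shooting
and to the Prisoner's Dilemma, and Section \ref{sec06} lists some open questions.

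\section{The Game}\label{sec02}

We write $P_{-n}$ for the opponent of $P_n$. In every round $t=1,2,\dots$ that
both players enter alive, they simultaneously choose actions $f_1,f_2\in\{0,1\}$,
where $1$ means \emph{fire} and $0$ means \emph{hold}. Shots succeed
independently, and both players observe both actions. No shots are fired after a
death. Let $T_n\leq\infty$ be the round in which $P_n$ dies and let
$T=\min(T_1,T_2)$. The normalized payoff of $P_n$ is
\[
v_n=(1-\gamma)\,\mathbb{E}\sum_{t=0}^{T_n-1}\gamma^t=1-\mathbb{E}\,\gamma^{T_n}.
\]
This is the game $\Gamma((1,1),\gamma,\mathbf{p})$ of \cite{Kehagias2024}, with
$\mathbf{p}=(p_1,p_2)$.

A \emph{history} $h$ is a finite sequence of action pairs in which all shots have
missed. The empty history is $\emptyset$, and $h_{ij}$ is $h$ followed by
$(f_1,f_2)=(i,j)$. A \emph{strategy} of $P_n$ assigns to every $h$ a probability
$x_n(h)$ of firing. The players randomize independently, without a correlation
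device. A strategy profile is a NE if neither player gains by changing his
strategy. It is a \emph{subgame perfect equilibrium} (SPE) if this is also true
after every history.

Fix a profile. We often omit the argument $h$, and we write
\[
y_n=1-x_n,\qquad s_n=y_n+q_nx_n=q_n+p_ny_n
\]
for the probabilities that $P_n$ holds and that $P_n$ does not kill. For a
bounded function $\phi$ of histories, define
\begin{align*}
(L\phi)(h)={}&y_1y_2\,\phi(h_{00})+q_1x_1y_2\,\phi(h_{10})\\
&+q_2y_1x_2\,\phi(h_{01})+q_1q_2x_1x_2\,\phi(h_{11}).
\end{align*}
The operator $L$ is linear and monotone, $L1=s_1s_2$, and
\[
S(t):=\Pr(T>t)=(L^t1)(\emptyset).
\]
A history is \emph{reached} if it has positive probability. At a reached history,
$L\phi$ depends only on the values of $\phi$ at reached histories. Hence an
inequality such as $L\phi\geq\lambda\phi$, with $\lambda>0$, can be iterated as
soon as it holds at all reached histories.

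A \emph{survival rate} of the profile is a limit point of $S(t)^{1/t}$, and
$\Lambda=\Lambda(\gamma,\mathbf{p})$ is the set of all survival rates of all NE.
Clearly $\Lambda\subseteq[q_1q_2,1]$. We call a profile a \emph{war} if both
players fire with probability one at every reached history.

Suppose a profile is generated by finitely many states. Let $\Pi$ be the matrix
whose entries are the probabilities of passing from one state to another with
both players alive. By Gelfand's formula, $S(t)^{1/t}$ then converges to the
spectral radius of $\Pi$ restricted to the reachable states.

We use the following constants throughout:
\begin{gather*}
r=1-\gamma,\qquad \mu=\sqrt{q_1q_2},\qquad \beta=\gamma\mu^2,\qquad
a_n=\frac{q_n}{p_n},\qquad a=a_1+a_2,\\
k_n=\frac{1-\gamma q_n}{p_n}=1+ra_n=\gamma+\frac r{p_n},\qquad
\kappa=\sqrt{k_1k_2},\qquad \eta_n=\frac{r\,q_na_{-n}}{1-\mu^2}.
\end{gather*}
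The constant $b$ of the Introduction satisfies
\begin{equation}\label{eq:b}
br=\tfrac12(1-\mu)(\eta_1+\eta_2).
\end{equation}
All constants implicit in $O(\cdot)$ depend only on $\mathbf{p}$. The phrase
``for small $r$'' means for $r$ below a positive threshold that depends only on
$\mathbf{p}$.

\section{Some Basic Strategies and Their Payoffs}\label{sec03}

\subsection{The Payoff Equation}

Let $v_n(h)$ be the normalized continuation payoff after $h$, under an arbitrary
profile. It is convenient to replace it by the \emph{surplus}
\[
z_n(h)=\frac1{p_n}-\frac{1-\beta}{\gamma p_1p_2}\bigl(1-v_n(h)\bigr).
\]
This is an increasing affine function of $v_n(h)$. It is bounded, and
$z_n\leq1/p_n$. Conditioning on the next round gives
$1-v_1=\gamma p_2x_2+\gamma L(1-v_1)$, which becomes
\[
z_1=\frac{1-(1-\beta)x_2-\gamma s_1s_2}{p_1}+\gamma Lz_1 .
\]
Since $s_1s_2=q_1y_2+\mu^2x_2+p_1y_1s_2$, the fraction equals
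$k_1y_2-\gamma y_1s_2$. The calculation for $P_2$ is symmetric, so
\begin{equation}\label{eq:R}
z_n=k_ny_{-n}+\gamma\bigl(Lz_n-y_ns_{-n}\bigr)
   =k_ny_{-n}+\gamma\bigl(y_nH_n+x_nF_n\bigr).
\end{equation}
Here $H_n$ and $F_n$ are the continuation terms for holding and for firing:
\begin{align*}
H_1&=y_2\bigl(z_1(h_{00})-1\bigr)+q_2x_2\bigl(z_1(h_{01})-1\bigr),\\
H_2&=y_1\bigl(z_2(h_{00})-1\bigr)+q_1x_1\bigl(z_2(h_{10})-1\bigr),\\
F_1&=q_1\bigl(y_2z_1(h_{10})+q_2x_2z_1(h_{11})\bigr),\\
F_2&=q_2\bigl(y_1z_2(h_{01})+q_1x_1z_2(h_{11})\bigr).
\end{align*}
Because $\gamma L$ is a contraction in the supremum norm, (\ref{eq:R}) has only
one bounded solution. To find the surpluses of a profile it therefore suffices to
exhibit a solution.

For instance, let $\sigma^D$ be the profile in which both players always fire.
Then $z_n=0$, $F_n=0$ and $H_n=-q_{-n}$. Thus $z_n$ measures the gain over
permanent fire.

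\subsection{The Tit-for-Tat Profile $\sigma^{TFT(\tau)}$}

This profile and the next one use the same probabilities. Given
$\theta\in\{1,\beta\}$ and $\tau\in[0,1]$, let
\[
g_n=\frac{\tau ra_n}{1-\gamma\theta}\in[0,a_n],\qquad
w_n(0)=1+g_n,\qquad w_n(1)=\frac{g_n}{q_n}.
\]
For $j\in\{0,1\}$, define $Y_n(j)$ by the linear equation
\begin{equation}\label{eq:Y}
k_nY_n(j)+\gamma\theta g_n\bigl(q_{-n}+p_{-n}Y_n(j)\bigr)=w_n(j).
\end{equation}
As $Y_n(j)$ runs from $0$ to $1$, the left side increases from
$\gamma\theta q_{-n}g_n$ to $k_n+\gamma\theta g_n$. Moreover
\[
\gamma\theta q_{-n}g_n\leq w_n(1)\leq w_n(0)\leq k_n+\gamma\theta g_n ,
\]
and the last inequality is an equality exactly when $\tau=1$. Hence the $Y_n(j)$
are probabilities that depend continuously on $\tau$. We have $0<Y_n(0)<1$ for
$\tau<1$, and $Y_n(0)=1$ for $\tau=1$. For $\tau=0$ we have $Y_n(0)=1/k_n$ and
$Y_n(1)=0$.

To define $\sigma^{TFT(\tau)}$, take $\theta=1$. Player $P_{-n}$ holds with
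probability $Y_n(j)$, where $j$ is the previous action of $P_n$; in the first
round $j=0$. By (\ref{eq:Y}), the solution of (\ref{eq:R}) is
\begin{equation}\label{eq:TFT}
z_n=w_n(j),\qquad\text{with}\qquad H_n=F_n=s_{-n}g_n .
\end{equation}

We also need a variant of $\sigma^{TFT(0)}$. For $u\in[0,k_n]$, the
\emph{breakdown} profile $\sigma^{B(n,u)}$ differs from $\sigma^{TFT(0)}$ only in
the first round, where $P_n$ fires and $P_{-n}$ holds with probability $u/k_n$.
Both players still have $H=F=0$ at every history, and the initial surpluses are
$z_n=u$ and $z_{-n}=0$. Every shot is answered in the next round. So $P_n$ fires
in all odd rounds, $P_{-n}$ fires in all even rounds, and the survival rate is at
most $\mu$.

\subsection{The Alternating Profile $\sigma^{ALT(\tau)}$}

Now take $\theta=\beta$. Odd rounds are turns of $P_1$ and even rounds are turns
of $P_2$. On his turn $P_n$ fires, while $P_{-n}$ holds with probability
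$Y_n(j)$. Again $j$ is the previous action of $P_n$, with $j=0$ in the first
round. The solution of (\ref{eq:R}) is as follows.
\begin{equation}\label{eq:ALT}
\begin{array}{l|ccc}
 & z_n & H_n & F_n\\ \hline
\text{turn of }P_n & w_n(j) & s_{-n}(\gamma q_{-n}g_n-1) & s_{-n}\beta g_n\\
\text{turn of }P_{-n} & \gamma q_{-n}g_n & q_{-n}g_n & q_{-n}g_n
\end{array}
\end{equation}
In the first row, (\ref{eq:R}) is exactly (\ref{eq:Y}). When $\tau=1$, the
players fire in strict alternation along the path of play.

\subsection{The Hesitating Profile $\sigma^{HES(\tau)}$}

In this profile the players alternate, but a player occasionally delays his shot
by one round. Let $r$ be small, let $\tau\in[0,1]$, and set $\xi_n=\tau\eta_n$.
For this profile we define $g_n$ and $m_n$ by the linear equations
\begin{equation}\label{eq:gm}
g_n=ra_n+\gamma q_nm_n,\qquad
m_n=\frac{r\xi_{-n}}{p_n}+\gamma q_{-n}g_n(1-r\xi_{-n}),
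\end{equation}
and we put $\nu_n=(1+q_nm_n)/(1+g_n)$. Solving (\ref{eq:gm}) gives, uniformly in
$\tau$,
\begin{equation}\label{eq:g}
g_n=\frac{ra_n(1+\gamma\xi_{-n})}{1-\gamma\beta(1-r\xi_{-n})}
=\frac{ra_n}{1-\mu^2}+O(r^2),\qquad 0<m_n=O(r).
\end{equation}
Since $g_n-q_nm_n=r(a_n-q_nm_n)$, we have $\nu_n\in(0,1)$ and $\nu_n=1-O(r)$.

The profile has four main states $1,1',2,2'$ and starts in state $1$.

\begin{enumerate}
\item In state $n$, $P_{-n}$ holds and $P_n$ holds with probability $\xi_n$. If
only $P_n$ fires, the next state is $-n$. If both hold, it is $n'$. If $P_{-n}$
fires, play switches to $\sigma^D$.

\item In state $n'$, $P_n$ fires and $P_{-n}$ holds with probability $\nu_n$. If
only $P_n$ fires, the next state is $-n$. If both fire, play switches to
$\sigma^{B(-n,\,g_{-n}/q_{-n})}$, which is well defined for small $r$. If $P_n$
holds, play switches to $\sigma^D$.
\end{enumerate}

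\noindent The surpluses and continuation terms are as follows.
\begin{equation}\label{eq:HES}
\begin{array}{ll|ccc}
\text{state} & \text{player} & z & H & F\\ \hline
n  & P_n    & 1+g_n & q_nm_n & q_nm_n\\
n  & P_{-n} & m_{-n} & q_ng_{-n}-\xi_n(1+rq_ng_{-n}) & 0\\
n' & P_n    & 1+q_nm_n & -s_{-n} & q_n\nu_nm_n\\
n' & P_{-n} & \gamma q_ng_{-n} & q_ng_{-n} & q_ng_{-n}
\end{array}
\end{equation}
The columns $H$ and $F$ follow from the column $z$ by their definitions. Equation
(\ref{eq:R}) reduces to (\ref{eq:gm}) in the first two rows and to the definition
of $\nu_n$ in the third row. In the fourth row it is immediate.

\section{Nash Equilibria}\label{sec04}

We first express the equilibrium conditions in terms of surpluses. We then
construct equilibria with prescribed rates, and finally exclude the remaining
rates.

\begin{proposition}\label{prop:cond}\normalfont
Let $\gamma\in(0,1)$.
\begin{enumerate}
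\item A profile is a SPE if, at every history, each $P_n$ uses only actions that
attain $\max(H_n,F_n)$.
\item At every reached history of a NE we have $z_n\geq k_ny_{-n}\geq0$, and
\begin{align*}
y_n>0\ &\Longrightarrow\ z_n=k_ny_{-n}+\gamma H_n\ \text{ and }\ H_n\geq0,\\
x_n>0\ &\Longrightarrow\ z_n=k_ny_{-n}+\gamma F_n .
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
If $P_n$ changes only his move at $h$, he obtains $k_ny_{-n}+\gamma H_n$ by
holding and $k_ny_{-n}+\gamma F_n$ by firing. Part 1 is therefore the one-shot
deviation principle for discounted games.

In a NE no deviation is profitable from a reached history. Since $z_n$ is an
average of the two numbers above and neither exceeds it, every action used with
positive probability yields exactly $z_n$. Next, suppose that $P_n$ fires in
every round from $h$ on, and mark the resulting quantities with a tilde. Equation
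(\ref{eq:R}) becomes $\tilde z_n=k_ny_{-n}+\gamma\tilde L\tilde z_n$. Hence
$\tilde z_n=\sum_{t\geq0}\gamma^t\tilde L^t(k_ny_{-n})\geq k_ny_{-n}$. This gives
$z_n\geq k_ny_{-n}$, and therefore $H_n\geq0$ whenever $y_n>0$.
\end{proof}

\bigskip

\noindent In particular, $\sigma^D$ and the breakdown profiles are SPE.

\begin{proposition}\label{prop:fill}\normalfont
For every $\gamma\in(0,1)$, each number in
\[
\bigl[\max(\mu/\kappa,\mu^2),\ \mu\bigr]\ \cup\
\bigl[\max(\kappa^{-2},\mu^2),\ 1\bigr]
\]
is the survival rate of a SPE with finitely many states.
\end{proposition}

\begin{proof}
By (\ref{eq:TFT}), $\sigma^{TFT(\tau)}$ is a SPE. By (\ref{eq:ALT}), so is
$\sigma^{ALT(\tau)}$, because on the turn of $P_n$ we have
$F_n-H_n=s_{-n}(1-\gamma q_{-n}p_ng_n)>0$.

The states of $\sigma^{TFT(\tau)}$ are the four previous action pairs. Let
$\rho(\tau)$ be the spectral radius of its matrix $\Pi$, which is continuous in
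$\tau$. For $\tau<1$ all states are reachable, so the rate is $\rho(\tau)$. At
$\tau=0$ the matrix is block triangular, with diagonal blocks
\[
\Bigl(\frac1{k_1k_2}\Bigr),\qquad
\begin{pmatrix}0&q_2/k_2\\ q_1/k_1&0\end{pmatrix},\qquad (q_1q_2)
\]
on the sets $\{00\}$, $\{10,01\}$ and $\{11\}$. Their spectral radii are
$\kappa^{-2}$, $\mu/\kappa$ and $\mu^2$. The second is the geometric mean of the
other two, so $\rho(0)=\max(\kappa^{-2},\mu^2)$. At $\tau=1$ nobody fires on the
path of play, so the rate and $\rho(1)$ both equal $1$. The intermediate value
theorem gives the second interval.

The states of $\sigma^{ALT(\tau)}$ are the four pairs $(n,j)$, and again all are
reachable for $\tau<1$. At $\tau=0$ the diagonal blocks for $j=0$ and $j=1$ have
spectral radii $\mu/\kappa$ and $\mu^2$. At $\tau=1$ the rate is $\mu$, so the
full matrix has spectral radius at least $\mu$. The same argument gives the first
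interval.
\end{proof}

\bigskip

\noindent Hesitation extends the first interval beyond $\mu$.

\begin{proposition}\label{prop:hes}\normalfont
There is $C=C(\mathbf{p})$ such that, for small $r$, each number in
$(\mu,\ \mu+br-Cr^2]$ is the survival rate of a SPE with finitely many states.
\end{proposition}

\begin{proof}
By (\ref{eq:HES}) and Proposition \ref{prop:cond}, $\sigma^{HES(\tau)}$ is a SPE
provided that
\[
\tau\eta_n(1+rq_ng_{-n})\leq q_ng_{-n}\qquad(n=1,2).
\]
By (\ref{eq:g}) we have $q_ng_{-n}=\eta_n+O(r^2)$, and $\eta_n$ is a positive
constant times $r$. So these conditions hold for all $\tau\in[0,1-C_1r]$, with a
suitable $C_1=C_1(\mathbf{p})$.

For $\tau>0$ the four main states form an irreducible block of $\Pi$. Its Perron
root $\lambda$ and Perron vector $\psi$ satisfy
\[
\lambda\psi_n=q_n(1-\xi_n)\psi_{-n}+\xi_n\psi_{n'},\qquad
\lambda\psi_{n'}=q_n\nu_n\psi_{-n}.
\]
Eliminating $\psi$ gives
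\begin{equation}\label{eq:root}
\lambda^2=\mu^2\prod_{n=1}^2\Bigl(1-\xi_n+\frac{\xi_n\nu_n}{\lambda}\Bigr).
\end{equation}
The left side increases in $\lambda>0$ and the right side does not. Hence
(\ref{eq:root}) has a unique positive root $\lambda(\tau)$, which is continuous
in $\tau$, and $\lambda(0)=\mu$. Since $\xi_n=O(r)$, the equation first gives
$\lambda(\tau)=\mu+O(r)$. Substituting this back, and using $\nu_n=1-O(r)$ and
(\ref{eq:b}), we get
\[
\lambda(\tau)=\mu+\tfrac12(1-\mu)(\xi_1+\xi_2)+O(r^2)=\mu+\tau br+O(r^2).
\]
The other reachable states belong to breakdown profiles. They never lead back to
the main states, and their rate is at most $\mu$. So the rate of
$\sigma^{HES(\tau)}$ equals $\lambda(\tau)$ whenever $\lambda(\tau)>\mu$. Letting
$\tau$ range over $[0,1-C_1r]$ proves the claim.
\end{proof}

\bigskip

\noindent We turn to bounds that hold for arbitrary equilibria. The first is
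valid at every discount factor.

\begin{proposition}\label{prop:gap}\normalfont
Let $\gamma\in(0,1)$. For every NE that is not a war there is $c>0$ such that
$S(t)\geq c\,(\mu/\kappa)^t$ for all $t$.
\end{proposition}

\begin{proof}
Let $\lambda=\mu/\kappa<1$. At a reached history we have $z_n-k_ny_{-n}\geq0$, so
(\ref{eq:R}) gives
\begin{equation}\label{eq:Lz}
Lz_n=y_ns_{-n}+\frac{z_n-k_ny_{-n}}{\gamma}
\ \geq\ q_{-n}y_n+\lambda(z_n-k_ny_{-n}).
\end{equation}
Put $\alpha_n=\sqrt{q_n/k_n}$ and $\phi=\alpha_1z_1+\alpha_2z_2$. These weights
satisfy $\alpha_nq_{-n}=\lambda\alpha_{-n}k_{-n}$. Hence the terms in $y_1$ and
$y_2$ cancel when we combine the two inequalities (\ref{eq:Lz}), and
$L\phi\geq\lambda\phi$. Since $\phi\leq\alpha_1/p_1+\alpha_2/p_2$, iteration
gives
\[
S(t)\geq\frac{\phi(\emptyset)}{\alpha_1/p_1+\alpha_2/p_2}\,\lambda^t .
\]
It remains to consider $\phi(\emptyset)=0$. If $z_1=z_2=0$ at a reached history
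$h$, then $y_1=y_2=0$ by Proposition \ref{prop:cond}. Equation (\ref{eq:R}) then
gives $z_1(h_{11})=z_2(h_{11})=0$. By induction the profile is a war.
\end{proof}

\bigskip

\noindent The second gap comes from a dichotomy for the total surplus $z_1+z_2$.
Let
\[
\varepsilon=2(a+1)(a+2)\,r .
\]

\begin{proposition}\label{prop:slow}\normalfont
Suppose that $\gamma(1-\varepsilon)\geq1/2$. If a NE has a reached history at
which $z_1+z_2>1+\varepsilon$, then there is $c>0$ such that
\[
S(t)\geq c\Bigl(1+\frac{ra}{1-\varepsilon}\Bigr)^{-t}\qquad\text{for all }t .
\]
\end{proposition}

\begin{proof}
We work at reached histories. Let $e=z_1+z_2-1$, and let $d=1-s_1s_2$ be the
probability of a death in the next round. We use the identities
\[
y_1s_2+y_2s_1-s_1s_2=y_1y_2-\mu^2x_1x_2,\qquad
y_1y_2-x_1x_2=y_1+y_2-1 .
\]
Adding the two equations (\ref{eq:R}) gives
\begin{align}
e&=\gamma Le+r(y_1y_2+a_1y_2+a_2y_1)-(1-\beta)x_1x_2\nonumber\\
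 &\leq\gamma Le+r(1+a).\label{eq:e1}
\end{align}
By (\ref{eq:Lz}) we have $Lz_n\geq y_ns_{-n}$. Also $d\geq p_nx_n$ and
$1/p_1+1/p_2=a+2$. Therefore
\begin{equation}\label{eq:e2}
Le\geq y_1y_2-\mu^2x_1x_2\geq1-x_1-x_2\geq1-(a+2)d .
\end{equation}
Set $\phi=e-\varepsilon$, so that $L\phi=Le-\varepsilon(1-d)$. Then (\ref{eq:e1})
and (\ref{eq:e2}) imply, respectively,
\[
\phi\leq\gamma L\phi-\gamma\varepsilon d+r(1+a-\varepsilon),\qquad
1\leq\frac{L\phi+(a+2)d}{1-\varepsilon}.
\]
Multiply the second inequality by $r(1+a-\varepsilon)>0$ and insert it in the
first. We obtain
\[
\phi\leq\Bigl(1+\frac{ra}{1-\varepsilon}\Bigr)L\phi
+\Bigl(\frac{r(a+1)(a+2)}{1-\varepsilon}-\gamma\varepsilon\Bigr)d .
\]
The coefficient of $d$ is $\varepsilon\bigl(\frac1{2(1-\varepsilon)}-\gamma\bigr)\leq0$.
Hence $L\phi\geq\lambda\phi$ with $\lambda=(1+ra/(1-\varepsilon))^{-1}$.

Let $h$ be a reached history of length $t_0$ with $\phi(h)>0$. Since
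$\phi\leq a+1$ everywhere,
\[
S(t_0+t)\geq\Pr(h)\,(L^t1)(h)\geq\frac{\Pr(h)\,\phi(h)}{a+1}\,\lambda^t .
\]
As $S$ is nonincreasing, the claim follows for all $t$.
\end{proof}

\bigskip

\noindent In the opposite case there is too little surplus to reward both players
for holding, and this forces them to take turns.

\begin{proposition}\label{prop:fast}\normalfont
There is $C=C(\mathbf{p})$ such that the following holds for small $r$. If a NE
satisfies $z_1+z_2\leq1+\varepsilon$ at every reached history, then
\[
S(t)\leq\mu^{-1}\bigl(\mu+br+Cr^2\bigr)^t\qquad\text{for all }t .
\]
\end{proposition}

\begin{proof}
We work at reached histories, where $0\leq z_n\leq1+\varepsilon$. An unreached
successor appears below only with coefficient zero. Every statement has a
symmetric counterpart in which the players are exchanged.

\medskip\noindent\underline{\textbf{Step 1: One player is almost sure to fire.}}
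If $y_n>0$, then $0\leq H_n\leq\varepsilon$ and each of the two terms of $H_n$ is
at most $\varepsilon$. So each term is at least $-\varepsilon$. It follows that
\begin{align}
h_{00}\text{ reached}\ &\Longrightarrow\
z_1(h_{00})\geq1-\frac\varepsilon{y_2},\quad
z_2(h_{00})\geq1-\frac\varepsilon{y_1},\label{eq:00}\\
h_{10}\text{ reached}\ &\Longrightarrow\
z_2(h_{10})\geq1-\frac\varepsilon{q_1x_1}.\label{eq:10}
\end{align}
If $y_1y_2>0$, adding the bounds in (\ref{eq:00}) gives
$\varepsilon/y_1+\varepsilon/y_2\geq1-\varepsilon$. Hence in all cases
\begin{equation}\label{eq:min}
\min(y_1,y_2)\leq\frac{2\varepsilon}{1-\varepsilon}=O(r).
\end{equation}
Say that $h$ has \emph{type 1} if $y_1\leq y_2$, and \emph{type 2} otherwise. At
a history of type $n$ we have $y_n=O(r)$.

\medskip\noindent\underline{\textbf{Step 2: A large surplus determines the type.}}
If $h_{10}$ is reached, then (\ref{eq:10}) gives
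$z_1(h_{10})\leq\varepsilon+\varepsilon/(q_1x_1)$. Thus
$q_1x_1y_2z_1(h_{10})\leq2\varepsilon$ in all cases, and
\begin{align*}
z_1&=k_1y_2+\gamma y_1H_1+\gamma q_1x_1y_2z_1(h_{10})+\beta x_1x_2z_1(h_{11})\\
&\leq y_2+\mu^2x_2+O(r)=1-(1-\mu^2)x_2+O(r).
\end{align*}
Together with (\ref{eq:min}), this shows that for small $r$
\begin{equation}\label{eq:type}
z_n(h)\geq1-O(r)\ \Longrightarrow\
x_{-n}=O(r),\ \ y_n=O(r),\ \ h\text{ has type }n .
\end{equation}
We will apply (\ref{eq:type}) only with finitely many different implicit
constants, so a single threshold for $r$ suffices.

\medskip\noindent\underline{\textbf{Step 3: The largest surplus.}}
Let $Z_n$ be the supremum of $z_n$ over reached histories. We claim that
\begin{equation}\label{eq:Z}
Z_n\leq1+\frac{ra_n}{1-\mu^2}+O(r^2).
\end{equation}
Take $n=1$. We may assume that $Z_1>1$. Consider any $h$ with $z_1(h)>1$. By
(\ref{eq:type}), $x_1$ and $y_2$ are both $1-O(r)$. So $h'=h_{10}$ is reached,
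and $z_2(h')\geq1-O(r)$ by (\ref{eq:10}).

Write $x'_n,y'_n$ for the probabilities at $h'$. By (\ref{eq:type}) again,
$y'_1=1-O(r)$ and $y'_2=O(r)$. If $y'_2>0$, then (\ref{eq:00}) gives
$z_2(h'_{00})\geq1-O(r)$, and hence $z_1(h'_{00})=O(r)$. Since $P_1$ holds with
positive probability at $h'$, and $k_1-\gamma=r/p_1$, Proposition
\ref{prop:cond} yields
\begin{align*}
z_1(h')&=y'_2\bigl(k_1-\gamma+\gamma z_1(h'_{00})\bigr)
+\gamma q_2x'_2\bigl(z_1(h'_{01})-1\bigr)\\
&\leq q_2(Z_1-1)+O(r^2).
\end{align*}
Since $P_1$ fires with positive probability at $h$,
\begin{align*}
z_1(h)&=y_2\bigl(k_1+\gamma q_1z_1(h')\bigr)+x_2\,\beta z_1(h_{11})\\
&\leq\max\bigl\{k_1+\mu^2(Z_1-1)+O(r^2),\ \beta Z_1\bigr\}.
\end{align*}
Take the supremum over $h$. As $\beta Z_1<Z_1$, we get
$Z_1\leq k_1+\mu^2(Z_1-1)+O(r^2)$, which is (\ref{eq:Z}).

\medskip\noindent\underline{\textbf{Step 4: The probability of hesitating.}}
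Let $h$ have type 1 and suppose that $y_2\geq\mu/2$. Then $h_{10}$ is reached,
and it has type 2 by (\ref{eq:10}) and (\ref{eq:type}). If $y_1>0$, then
(\ref{eq:00}) gives $z_1(h_{00})\geq1-O(r)$. So $h_{00}$ has type 1 and
$z_2(h_{00})=O(r)$. The inequality $H_2\geq0$ and (\ref{eq:Z}) now give
\[
y_1\bigl(1-O(r)\bigr)\leq q_1x_1(Z_2-1)\leq\eta_1+O(r^2).
\]
Thus, whether or not $y_1$ is positive,
\begin{equation}\label{eq:y}
y_1\leq\eta_1+O(r^2).
\end{equation}

\medskip\noindent\underline{\textbf{Step 5: The test function.}}
At histories of type $n$, let $\psi$ take the value
\[
\psi_n=\sqrt{q_n}\,(1+\omega_n),\qquad\text{where}\qquad
\omega_n=\frac{(1-\mu)\eta_n}{2\mu}.
\]
For small $r$ we have $\mu\leq\psi\leq1$. It therefore suffices to prove that
\begin{equation}\label{eq:psi}
L\psi\leq\bigl(\mu+br+O(r^2)\bigr)\psi .
\end{equation}
Let $h$ have type 1, so that $s_1=q_1+O(r)$.

\smallskip\noindent\textbf{Case I: $y_2<\mu/2$.} Since
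$p_2<2(1-\sqrt{q_2})$ and $\mu<\sqrt{q_2}$, we have
$q_2+p_2\mu/2<\sqrt{q_2}$. Hence, for small $r$,
\[
L\psi\leq s_1s_2\leq\bigl(q_1+O(r)\bigr)\bigl(q_2+p_2\mu/2\bigr)
<q_1\sqrt{q_2}\leq\mu\psi_1 .
\]

\smallskip\noindent\textbf{Case II: $y_2\geq\mu/2$.} Step 4 identifies the types
of $h_{00}$ and $h_{10}$. Using $\psi\leq1$ at the other two successors, we get
\[
L\psi\leq y_2\bigl(y_1\psi_1+q_1x_1\psi_2\bigr)+x_2\,q_2s_1 .
\]
For small $r$ we have $q_2s_1=\mu^2+O(r)<\mu\psi_1$. By (\ref{eq:y}) and
(\ref{eq:b}),
\begin{align*}
\frac{y_1\psi_1+q_1x_1\psi_2}{\psi_1}
&=y_1+(1-y_1)\,\mu\,\frac{1+\omega_2}{1+\omega_1}\\
&\leq\mu+(1-\mu)\eta_1+\mu(\omega_2-\omega_1)+O(r^2)\\
&=\mu+br+O(r^2).
\end{align*}
So (\ref{eq:psi}) holds in both cases. Histories of type 2 are treated
symmetrically.
\end{proof}

\bigskip

\noindent We can now assemble the main results.

\begin{theorem}\label{thm:all}\normalfont
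For all $p_1,p_2,\gamma\in(0,1)$ the following hold.
\begin{enumerate}
\item $\Lambda=[\mu^2,1]$ if and only if $\mu\kappa\geq1$, that is, if and only
if
\[
q_1q_2(1-\gamma q_1)(1-\gamma q_2)\geq p_1p_2 .
\]
\item If $\mu\kappa<1$, then $\mu^2$ and $\mu/\kappa$ belong to $\Lambda$ and no
number strictly between them does.
\item If $\mu\kappa<1\leq\mu\kappa^2$, then
$\Lambda=\{\mu^2\}\cup[\mu/\kappa,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\mu\kappa\geq1$, then $\kappa^{-2}\leq\mu^2$, and Proposition
\ref{prop:fill} gives all of $[\mu^2,1]$. If $\mu\kappa<1$, then
$\mu/\kappa>\mu^2$. A war has rate $\mu^2$, and by Proposition \ref{prop:gap}
every rate of every other NE is at least $\mu/\kappa$. Proposition
\ref{prop:fill} shows that this value is attained. If in addition
$\kappa^{-2}\leq\mu$, the two intervals of that proposition cover
$[\mu/\kappa,1]$.
\end{proof}

\begin{theorem}\label{thm:patient}\normalfont
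For every $p_1,p_2\in(0,1)$ there are $\gamma_0<1$ and $C$ such that, for all
$\gamma\in(\gamma_0,1)$ and $r=1-\gamma$,
\begin{align*}
\Lambda&\subseteq\{\mu^2\}\ \cup\ [\mu/\kappa,\ \mu+br+Cr^2]\ \cup\
[\kappa^{-2}-Cr^2,\ 1],\\
\Lambda&\supseteq\{\mu^2\}\ \cup\ [\mu/\kappa,\ \mu+br-Cr^2]\ \cup\
[\kappa^{-2},\ 1].
\end{align*}
All the rates of any one NE lie in the same one of the three sets in the first
line. Every number in the second line is the rate of a SPE with finitely many
states. In particular, $\Lambda$ converges to $\{q_1q_2,\sqrt{q_1q_2},1\}$ in
Hausdorff distance as $\gamma\to1$.
\end{theorem}

\begin{proof}
A war has rate $\mu^2$. Consider any other NE. If $z_1+z_2>1+\varepsilon$ at some
reached history, Proposition \ref{prop:slow} shows that all its rates are at
least
\[
\Bigl(1+\frac{ra}{1-\varepsilon}\Bigr)^{-1}=1-ar+O(r^2)=\kappa^{-2}+O(r^2).
\]
Otherwise Propositions \ref{prop:gap} and \ref{prop:fast} place all its rates in
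the middle interval. The second inclusion follows from the SPE $\sigma^D$ and
Propositions \ref{prop:fill} and \ref{prop:hes}. The last claim holds because
$\kappa\to1$.
\end{proof}

\bigskip

\noindent For pure strategies the dichotomy describes the firing schedule itself.

\begin{proposition}\label{prop:pure}\normalfont
Let $r$ be small. In every pure NE, the sequence of actions played while both
players are alive has one of the following forms.
\begin{enumerate}
\item Both players fire in every round.
\item Both fire in the first $K\geq0$ rounds. From then on exactly one player
fires in each round, and they take turns.
\item The numbers $N_n(t)$ of shots fired by $P_n$ up to round $t$ satisfy
\[
\limsup_{t\to\infty}\frac1t\sum_{n=1}^2N_n(t)\log\frac1{q_n}\leq ar+O(r^2).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Here $S(t)=q_1^{N_1(t)}q_2^{N_2(t)}$. If Proposition \ref{prop:slow} applies,
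taking logarithms gives form 3. Otherwise Steps 1 and 2 in the proof of
Proposition \ref{prop:fast} apply. By (\ref{eq:min}), the players never hold
together. If only $P_1$ fires at $h$, then (\ref{eq:10}) and (\ref{eq:type}) give
$x_1(h_{10})=O(r)$, which for a pure strategy means $x_1(h_{10})=0$. So only
$P_2$ fires in the next round. By symmetry and induction we obtain form 1 or
form 2.
\end{proof}

\section{Some Additional Remarks}\label{sec05}

Equation (\ref{eq:R}) also gives the exact parameter range of the
periodic-shooting equilibria of \cite{Kehagias2024}. In the profile
$\widetilde\sigma^{P(M)}$, both players hold for $M$ rounds, fire once, and
repeat. A deviation is answered by permanent fire.

\begin{proposition}\label{prop:periodic}\normalfont
For $M\geq1$ and $p_1,p_2,\gamma\in(0,1)$, the profile $\widetilde\sigma^{P(M)}$
is a NE if and only if
\[
\frac{\beta(1-\gamma^M)}{1-\beta\gamma^M}\geq\max(p_1,p_2).
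\]
\end{proposition}

\begin{proof}
Let $u_n$ be the surplus of $P_n$ just before an exchange of fire. A round in
which both hold gives $z_n=r/p_n+\gamma z_n(h_{00})$. So the surplus $j\leq M$
rounds earlier is $1/p_n-\gamma^j(1/p_n-u_n)\geq u_n$. Closing the cycle gives
\[
u_n=\beta\Bigl(\frac1{p_n}-\gamma^M\Bigl(\frac1{p_n}-u_n\Bigr)\Bigr),
\qquad\text{hence}\qquad
u_n=\frac{\beta(1-\gamma^M)}{p_n(1-\beta\gamma^M)}>0 .
\]
Against permanent fire the best attainable surplus is $0$, so we may take the
continuation after a deviation to be $\sigma^D$. In a firing round we then have
$H_n<0<F_n$. In a holding round we have $F_n=0$ and $H_n=z_n(h_{00})-1$, and the
smallest such value of $H_n$ is $u_n-1$. By Proposition \ref{prop:cond}, the
profile is a NE exactly when $u_1,u_2\geq1$.
\end{proof}

\bigskip

For fixed $M$ and $\mathbf{p}$ this condition fails as $\gamma\to1$. Theorem
\ref{thm:patient} shows that no cleverer strategy can repair the failure when
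$M\geq2$. Indeed, the survival rate $\mu^{2/(M+1)}$ of periodic shooting then
lies strictly between $\mu$ and $1$, so for $\gamma$ close to one it is not the
rate of any NE. For $M=1$ the rate $\mu$ remains available, but through
alternating shots.

This behavior differs sharply from that of the repeated Prisoner's Dilemma.
There, any fixed periodic pattern of mutual cooperation and mutual defection that
includes some cooperation is sustained by grim strategies once the players are
patient enough. The reason for the difference can be seen informally at
$\gamma=1$. If a duel is certain to end, at most one player survives it, and this
amounts to $z_1+z_2\leq1$. A player holds his fire only in return for a full unit
of surplus. So at most one player can be rewarded at a time. The unit is either
absent, which gives mutual fire, or handed back and forth, which gives
alternation. Discounting adds a surplus of order $1-\gamma$, because postponing a
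death now has some value. This turns the rates $\mu$ and $1$ into bands.

One feature of the Prisoner's Dilemma does carry over. The three blocks in the
proof of Proposition \ref{prop:fill} are the three familiar cycles of tit-for-tat
against itself: mutual cooperation, the alternating echo and mutual defection.
Theorem \ref{thm:patient} says that, in the patient limit, these cycles account
for all equilibrium rates.

Finally, the survival rate describes the tail of the duration. It does not
determine the payoffs, which depend mainly on the early rounds. Our results
therefore neither prove nor refute the Folk Theorem for payoffs suggested in
\cite{Kehagias2024}. They show that its analogue for survival rates holds only
when $\mu\kappa\geq1$, a condition that fails for all sufficiently patient
players.

\section{Conclusion}\label{sec06}

We have found the exact condition under which the static duel admits every
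survival rate in equilibrium, and the exact size of the gap above permanent fire
when it does not. For fixed hit probabilities and patient players, we have
determined the whole set of equilibrium rates up to an error
$O((1-\gamma)^2)$. Three questions remain open.

First, the two edges of the second gap are located only up to this error. We do
not know their exact values, or the discount factor at which the gap opens.

Second, we do not know whether $\Lambda$ is always a union of at most three
intervals. Our bounds leave room for further gaps at intermediate discount
factors and very close to those two edges.

Third, it would be interesting to find the corresponding sets of rates when the
players have a correlation device, or when killing the opponent carries a payoff
of its own.

\begin{thebibliography}{99}

\bibitem{Abreu1988} D. Abreu, On the theory of infinitely repeated games with
discounting, \emph{Econometrica} 56 (1988), 383--396.

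\bibitem{APS1990} D. Abreu, D. Pearce and E. Stacchetti, Toward a theory of
discounted repeated games with imperfect monitoring, \emph{Econometrica} 58
(1990), 1041--1063.

\bibitem{Boerlijst1997} M. C. Boerlijst, M. A. Nowak and K. Sigmund, Equal pay
for all prisoners, \emph{American Mathematical Monthly} 104 (1997), 303--305.

\bibitem{Bossert2002} W. Bossert, S. J. Brams and D. M. Kilgour, Cooperative vs
non-cooperative truels: little agreement, but does that matter?, \emph{Games and
Economic Behavior} 40 (2002), 185--202.

\bibitem{Cooper2013} J. Cooper and A. Dutle, Greedy Galois games, \emph{American
Mathematical Monthly} 120 (2013), 441--451.

\bibitem{Ely2002} J. C. Ely and J. V\"alim\"aki, A robust folk theorem for the
prisoner's dilemma, \emph{Journal of Economic Theory} 102 (2002), 84--105.

\bibitem{Kehagias2024} A. Kehagias, On the Nash equilibria of a simple discounted
duel, \emph{Operations Research and Decisions} 34(2) (2024), 65--84. We refer to
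the preprint version, arXiv:2304.05024.

\bibitem{Kehagias2023} A. Kehagias, On the Nash equilibria of a duel with
terminal payoffs, \emph{Games} 14 (2023).

\bibitem{Khovanova2026} T. Khovanova and T. Madhavarapu, Fair duels after a false
start, arXiv:2610.00880 (2026).

\bibitem{Kilgour1971} D. M. Kilgour, The simultaneous truel, \emph{International
Journal of Game Theory} 1 (1971), 229--242.

\bibitem{Knuth1973} D. E. Knuth, The triel: a new solution, \emph{Journal of
Recreational Mathematics} 6 (1973), 1--7.

\bibitem{Mastrakoulis2024} S. Mastrakoulis and A. Kehagias, Static Nuel games
with terminal payoff, arXiv:2409.01681 (2024).

\bibitem{Molander1985} P. Molander, The optimal level of generosity in a selfish,
uncertain environment, \emph{Journal of Conflict Resolution} 29 (1985), 611--618.

\bibitem{Piccione2002} M. Piccione, The repeated prisoner's dilemma with
imperfect private monitoring, \emph{Journal of Economic Theory} 102 (2002),
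70--83.

\bibitem{Shallit2026} J. Shallit, The speed of convergence in the Cooper--Dutle
dueling game, arXiv:2605.00194 (2026).

\end{thebibliography}

\end{document}
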